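\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newcommand{\trp}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Memory of Analytic Scalar Field Estimators and the Sumset of the Kernel Centres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many state variables a mobile sensor needs to identify exactly, from one finite noise-free survey, a field made of $p$ Gaussian kernels with known centres. The estimator of Razak, Sukumar and Chung uses $p(p+3)/2$ filter variables. We compare it with all time-invariant real-analytic filters that are driven by the position and the reading, and that work for every survey near a nominal one. For kernels of common width with centre set $C$, the least number of states lies between $\frac15p^{3/4}|C+C|^{1/4}$ and $p+|C+C|$. Linear memory is therefore possible exactly when $|C+C|=O(p)$, as on a grid. For almost every $C$ the least number is $p(p+3)/2$. Among banks of pure integrators it is $p+\min_{|A|=p}|A+C|$ for every $C$. The lower bounds hold even if only one parameter is wanted. Versions of them hold for networks whose sensors exchange states and stop at generic positions.
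\end{abstract}

\section{Introduction}
Robots that carry sensors can map a quantity such as temperature or radiation over a large region. A common approach writes the field as a combination of $p$ known kernels and estimates the coefficients on line. In \cite{schwager}, this is done within a coverage controller, using integrals of the regressor of the kind introduced in \cite{kreisselmeier}. In \cite{guo}, each agent learns the field on its own subdomain using reproducing kernels. In \cite{razak}, Razak, Sukumar and Chung obtain convergence to the true parameters after a single survey through the kernel centres, so that persistent motion is not needed.

The cost of this guarantee is memory. Section IV-B of \cite{razak} counts $p(p+1)/2+p$ filter variables per sensor for the exact algorithm, called S1. Two smaller algorithms, S2 and S3, let each sensor estimate only the parameters of its own region, and both leave a steady state error. This raises the question of how far the memory can be reduced without losing exactness.

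Quadratic memory lower bounds are known for linear regression from a data stream. In \cite{dagan}, they are obtained from packings of the Grassmannian, and in \cite{sharan} memory is traded against sample size. These results count bits, and their regressors range over all directions in $\R^p$. A sensor in $\R^n$ sees only an $n$-dimensional family of regressors, with $n$ fixed and $p$ large. The difference matters, because a quadratic bound is false for centres on a grid. We know of no earlier lower bound that distinguishes one arrangement of centres from another.

Here we show that the memory is governed by the sumset $C+C=\{c+c':c,c'\in C\}$ of the centres. We consider time-invariant real-analytic filters driven by positions and noise-free readings. They are required to be exact for all surveys near a nominal one. For one sensor and kernels of common width, the least number $m^*$ of states satisfies
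\[
 \tfrac15\,p^{3/4}|C+C|^{1/4}\le m^*\le p+|C+C| .
\]
If the nonzero differences of centres are all distinct, then $m^*\ge p^2/10$. For almost every $C$, even on a line, $m^*=p(p+3)/2$, so no filter variable of \cite{razak} can be saved. Estimating just one parameter is subject to the same lower bounds. Unequal widths are also covered.

The proofs use orbits of vector fields, as in nonlinear realization theory \cite{sussmann}. One of our bounds has the form of Freiman's lemma \cite[Lemma 5.13]{taovu}. Its step-by-step count follows the classical method of projecting a variety from its own points. We pass from products of functions to sumsets by taking leading terms, a known device that is used for a function field version of Freiman's lemma in \cite{bachoc}. The upper bound is an elementary consequence of the product rule for Gaussians; the contribution of this paper is the lower bounds.

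Section \ref{sec:problem} states the problem and reduces it to an equation for a sensitivity matrix. Section \ref{sec:single} treats one sensor and Section \ref{sec:network} treats networks. Section \ref{sec:examples} evaluates the bounds for the centres used in \cite{razak}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Statement}\label{sec:problem}
Sensor $i\in\{1,\dots,N\}$ moves in the nonempty interior $U_i$ of a compact convex set $\mathcal Q_i\subset\R^n$. At position $x_i$ it reads $\phi_i=\K(x_i)^{\trp}a$, where
\[
 \K^j(q)=\exp\bigl(-\|q-c_j\|^2/\sigma_j^2\bigr),\qquad j=1,\dots,p .
\]
The widths and the distinct centres are known. The unknown $a$ lies in a nonempty open convex set $\mathcal A\subset\R^p$.

For $\beta\in\R^{n+1}$ put $e_\beta(q)=\exp\langle\beta,(q,\|q\|^2)\rangle$. Then $\K^j$ is a positive multiple of $e_{\theta_j}$, where
\[
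 \theta_j=\sigma_j^{-2}(2c_j,-1).
\]
We list $\Theta=\{\theta_1,\dots,\theta_p\}$ in lexicographic order. For a common width, $\Theta$ is an affine copy of the set $C$ of centres. Let $\rho$ be the dimension over $\mathbb Q$ of the span of $\Theta-\Theta$. For fixed widths, $\rho=p-1$ for almost every choice of centres, since each rational relation confines the centres to a proper subspace.

\begin{assumption}\label{ass:filter}
The filter has the form
\begin{equation}\label{eq:filter}
 \dot z=\sum_{i=1}^N F_i(z,x_i,\phi_i),\qquad z(0)=z_0 ,
\end{equation}
with $z$ in an open set $Z\subset\R^m$. Each $F_i$ is real-analytic on a neighbourhood of $Z\times\mathcal Q_i\times\R$. The solution exists for every continuous motion of finite duration and every $a\in\mathcal A$.
\end{assumption}

All filters below satisfy this assumption. A \emph{survey} is a pair $(T,\gamma)$ with $T>0$ and $\gamma\in C^\infty([0,1],U_1\times\dots\times U_N)$. The positions at time $t$ are $\gamma(t/T)$. Fix a nominal survey $(T^\circ,\gamma^\circ)$ and a finite set $W\subset[0,1]$ containing $1$. Let $\mathcal M$ be the convex set of surveys with $\gamma=\gamma^\circ$ on $W$. This allows exact waypoints, such as the centres, to be prescribed. All surveys in $\mathcal M$ end at $(b_1,\dots,b_N)=\gamma^\circ(1)$.

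\begin{definition}
Let $0\ne\ell\in\R^p$. The filter \emph{determines} $\ell^{\trp}a$ if the nominal survey has a $C^\infty$ neighbourhood $\mathcal U$ in $\mathcal M$ such that, on $\mathcal U\times\mathcal A$, the number $\ell^{\trp}a$ is a function of $z(T)$. It determines $\ell^{\trp}a$ \emph{with the final readings} if this function may also use $\K(b_i)^{\trp}a$, $i=1,\dots,N$. No regularity of the function is required.
\end{definition}

\begin{remark}
During the survey, algorithms S1--S3 have the form \eqref{eq:filter}, with $z$ collecting all filter variables and estimates. Analytic dependence on time, or knowledge of $T$, can be included by adding one clock state. Filters driven by the velocity are not covered. Some restrictions are necessary. If the survey is known exactly, the information matrix can be computed in advance. A switched device that samples the field at $p$ suitable waypoints stores only $p$ readings.
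\end{remark}

A family of vector fields is \emph{bracket generating} at a point if its iterated brackets span the tangent space there. We use the following standard results.
\begin{itemize}
\item[(F1)] A Lie algebra $\mathfrak g$ of real-analytic vector fields partitions the space into immersed analytic submanifolds, called orbits, with tangent spaces $\mathfrak g(z)$ \cite{nagano}.
\item[(F2)] An analytic family that is bracket generating at $0\in\R^d$ has members $X_1,\dots,X_d$ such that $t\mapsto e^{t_dX_d}\cdots e^{t_1X_1}(0)$ has rank $d$ at some point with arbitrarily small $t_i>0$ \cite{krener}.
\item[(F3)] For a finite family as in (F2), there are analytic coordinates at $0$, with positive integer weights, in which every member has only terms of weighted degree at least $-1$. The parts of degree $-1$ are polynomial and are bracket generating on all of $\R^d$ \cite[Sections 4--5]{bellaiche}.
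\item[(F4)] For analytic subsets $I,I'$ of a complex manifold, the closure $\Sigma$ of $I\setminus I'$ is the union of the irreducible components of $I$ not contained in $I'$. Thus $\Sigma\cap I'$ has smaller dimension than $\Sigma$ at each of its points. An analytic subset of a complex projective space is a zero set of homogeneous polynomials (Chow's theorem) \cite{chirka}.
\item[(F5)] Nonempty finite subsets of an abelian group satisfy the Pl\"unnecke--Ruzsa and triangle inequalities \cite{taovu}:
\begin{gather*}
 |B\pm B|\le |A+B|^2/|A|,\\
 |B_0|\,|B_1+B_2|\le|B_1+B_0|\,|B_2-B_0| .
\end{gather*}
\end{itemize}

\subsection{Properties of the kernels}
Let $\mathcal T\subset\C^p$ be the annihilator of all $k\in\mathbb Z^p$ with $\sum k^j=0$ and $\sum k^j\theta_j=0$. It has dimension $\rho+1$ and contains $(1,\dots,1)$. Write $\circ$ for the entrywise product, take $e^\tau$ entrywise, and put $\mathcal T_q=\K(q)\circ\mathcal T$.

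Subspaces $P,S\subset\C^p$ are \emph{transversal} if
\[
 \dim(P+S)=\min(p,\dim P+\dim S).
\]
Our \emph{test subspaces} are $\C\ell$, $\mathcal T_0$ and all coordinate subspaces, including $\{0\}$. We call $P$ \emph{good} if it is transversal to every test subspace. A real subspace is good if its complexification is. The zero subspace is good, and goodness is an open condition among subspaces of a given dimension.

\begin{lemma}\label{lem:kernel}
(a) The functions $e_\beta$ are linearly independent on every nonempty open set.

(b) If $P\ne\C^p$ is good, then for $q$ in an open dense set, $P+\C\K(q)$ is good of dimension $\dim P+1$, and $P$ is transversal to $\mathcal T_q$.

(c) If a homogeneous polynomial $f$ vanishes at $\K(q)$ for all $q$ in a nonempty open set, then $f(\K(q)\circ e^\tau)=0$ for all $q$ and all $\tau\in\mathcal T$.
\end{lemma}
\begin{proof}
(a) A linear relation extends to $\R^n$ by analyticity. On a generic ray its exponents are distinct polynomials without constant term, so one term dominates at infinity.

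(b) By (a), $\K(q)$ avoids any given proper subspace on an open dense set. Apply this to those sums $P+S$ with a test subspace that are proper. Transversality to $\mathcal T_q$ follows from the nonvanishing of a minor that is analytic in $q$ and nonzero at $q=0$.

(c) Group the monomials $u^\alpha$ of $f$ by the value of $\sum\alpha^j\theta_j$. By (a), each group vanishes at $\K(q)$ for all $q$. Substituting $u\circ e^\tau$ for $u$ multiplies all monomials of one group by the same factor.
\end{proof}

\begin{lemma}\label{lem:product}
Let $\mathcal W$ be a $k$-dimensional space of continuous real functions on a finite disjoint union of open subsets of $\R^n$. Let $V\subset\R^p$ be the annihilator of a good subspace, with $\dim V=s\ge1$. Let $B$ consist of the first $s$, or of the last $s$, elements of $\Theta$. Then there is $A\subset\R^{n+1}$ with $|A|=k$ and
\[
 \dim\operatorname{span}\{w\,\K^{\trp}v: w\in\mathcal W,\ v\in V\}\ge|A+B| .
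\]
\end{lemma}
\begin{proof}
Let $G$ be the group generated by $\Theta$. The span $\mathcal E$ of the $e_\beta$, $\beta\in G$, is an integral domain. Each of its nonzero elements is nonzero on a dense set. So the finitely generated module $\mathcal E\mathcal W$ is torsion-free, and it embeds in $\mathcal E^r$ for some $r$.

Order the monomials $G\times\{1,\dots,r\}$ of $\mathcal E^r$ lexicographically. The number of leading monomials of a finite-dimensional real subspace equals its dimension. Leading exponents add under multiplication by an element of $\mathcal E$.

By goodness, every nonzero $v\in V$ has a nonzero entry among its last $s$. The leading exponents of the functions $\K^{\trp}v$ are therefore exactly the last $s$ elements of $\Theta$; call this set $B$. If $\tilde A$ is the set of leading monomials of $\mathcal W$, the products span at least $|\tilde A+B|$ dimensions. Translating the $r$ sheets of $\tilde A$ far apart in $\R^{n+1}$ gives $A$. For the first $s$ elements, reverse the order.
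\end{proof}

\subsection{Reduction to a sensitivity equation}
For each $a$, the filter state stays on an orbit through $z_0$. Information about $a$ is carried by the way this orbit moves with $a$, which the matrix $J$ below measures. We treat two cases together:
\begin{itemize}
\item[(A)] $N=1$ and the filter determines $\ell^{\trp}a$. Put $\nu=0$ and let $D$ be the matrix with no rows.
\item[(B)] The filter determines $\ell^{\trp}a$ with the final readings. Put $\nu=N$ and let $D$ have the rows $\K(b_i)^{\trp}$.
\end{itemize}
Let $U$ be the disjoint union of the $U_i$.

\begin{lemma}\label{lem:reduce}
In either case there are $d\le m$, a polydisc $\Omega\subset\C^d$ about $0$, and an $(m-d+\nu)\times p$ matrix $J(\xi)$, together with vector fields $X_x$, matrices $M_x$ and vectors $w_x$ indexed by $x\in U$, with the following properties. All are holomorphic in $\xi\in\Omega$, real for real $\xi$, and jointly analytic in $(\xi,x)$. Writing $P(\xi)$ for the row space of $J(\xi)$,
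\begin{itemize}
\item[(i)] $P(0)$ is the row space of $D$;
\item[(ii)] $X_xJ=M_xJ+w_x\K(x)^{\trp}$;
\item[(iii)] the $X_x$ are bracket generating on $\Omega$;
\item[(iv)] $\ell\in P(\xi)$ wherever $J$ has its maximal rank.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The orbits.} For $x\in U_i$, let $\mathbf X_x(z,a)$ be the right side of \eqref{eq:filter} with sensor $i$ at $x$ and each other sensor $j$ at $b_j$. Regard it as a vector field on $Z\times\mathcal A$ with zero $a$-component. Let $\mathfrak g$ be the Lie algebra generated by these fields. It contains the right side at an arbitrary configuration, which equals $\sum_i\mathbf X_{x_i}-(N-1)\mathbf X_{b_1}$.

Let $d=\max_a\dim\mathfrak g(z_0,a)$, attained at $a_1$. Choose $Y_1,\dots,Y_d\in\mathfrak g$ independent at $(z_0,a_1)$. By (F1), for $a$ near $a_1$ the map $t\mapsto e^{t_1Y_1}\cdots e^{t_dY_d}(z_0,a)$ parameterizes an open piece of the orbit. In suitable affine coordinates $z=(\xi,\eta)\in\R^d\times\R^{m-d}$ with $z_0=0$, these pieces contain graphs
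\[
 \eta=h(\xi,a),\qquad h(0,a)=0,
\]
where $h$ is analytic on a product of balls about $(0,a_1)$.

On the graphs, tangency gives $\mathbf X_x^\eta=\partial_\xi h\,\mathbf X_x^\xi$. Let $X_x$ be the restriction of $\mathbf X_x^\xi$ to the graph. Differentiating the identity in $a$ gives
\begin{align}\label{eq:sens}
 X_x(\partial_ah)={}&(\partial_\eta\mathbf X_x^\eta-\partial_\xi h\,\partial_\eta\mathbf X_x^\xi)\,\partial_ah\nonumber\\
 &+\partial_a\mathbf X_x^\eta-\partial_\xi h\,\partial_a\mathbf X_x^\xi .
\end{align}
The field $\mathbf X_x$ depends on $a$ only through the readings. Each row of the second line is thus an analytic combination of $\K(x)^{\trp}$ and the rows of $D$. Hence $J=\left[\begin{smallmatrix}D\\ \partial_ah\end{smallmatrix}\right]$ satisfies (i) and (ii) for every $a$ in the ball, and (iii) holds at $\xi=0$.

Let $r$ be the maximal rank of $J$ over $(\xi,a)$. Let $r'$ be the maximal rank after the row $\ell^{\trp}$ is appended. We show below that $r'=r$. Then fix an $a$ at which $J$ attains rank $r$, and complexify in $\xi$. Compactness of the $\mathcal Q_i$ gives a common polydisc, which we shrink so that (iii) holds. Property (iv) follows by applying the identity theorem to the minors.

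\emph{A survey of full rank.} For small $T$ and $a$ near $a_1$, every solution stays on its graph. At $a=a_1$, (F2) gives a short piecewise constant motion whose endpoint $\xi(T)$ has rank $d$ as a function of the $d$ dwell times. Join the configurations by smooth transitions of duration $\varepsilon$. The transition maps tend to the identity in $C^1$ as $\varepsilon\to0$, so the rank remains $d$ for small $\varepsilon$. Rescale time to $[0,1]$ and differentiate in the dwell times. We obtain a short survey $(T,\gamma)$ and $d$ smooth variations $(T_i,\gamma_i)$ along which the derivatives of $\xi(T)$ are independent.

To meet the waypoints, replace $\gamma$ by $(1-\chi)\gamma+\chi\gamma^\circ$ and $\gamma_i$ by $(1-\chi)\gamma_i$. Here $0\le\chi\le1$ is smooth and equals $1$ on $W$. As the support of $\chi$ shrinks, these changes stay bounded and tend to zero in $L^1$. By Gronwall's inequality, the solutions of the state and variational equations converge. The derivatives therefore remain independent for some survey in $\mathcal M$.

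\emph{Comparison of ranks.} Take a finite-dimensional affine family that respects the waypoints and contains this survey, its $d$ variation directions and the nominal survey. Its intersection $\mathcal M'$ with $\mathcal M$ is relatively open and convex. The maps
\[
 \Phi=(z(T),Da),\qquad \Phi'=(z(T),Da,\ell^{\trp}a)
\]
are analytic on $\mathcal M'\times\mathcal A$. Near the short survey and $a_1$, we have $z(T)=(\xi,h(\xi,a))$, and the map to $(\xi,a)$ is a submersion. The generic ranks of $\Phi$ and $\Phi'$ are therefore $d+r$ and $d+r'$.

Both generic ranks are attained on an open dense set, which meets $\mathcal U\times\mathcal A$. There the fibres of $\Phi$ are manifolds on which $\ell^{\trp}a$ is constant. So the two ranks agree, and $r'=r$.
\end{proof}

\section{Single Mobile Sensor}\label{sec:single}
The theorems of this section concern $N=1$. The lemmas are proved for general $\nu$, so that they also apply in Section \ref{sec:network}. We start with the upper bound.

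\begin{prop}\label{prop:upper}
Let $A\subset\R^{n+1}$ have $p$ elements. Started at zero, the $p+|A+\Theta|$ integrators
\begin{equation}\label{eq:bank}
\begin{aligned}
 \dot\lambda_\alpha&=e_\alpha(x)\phi,&&\alpha\in A,\\
 \dot\zeta_\beta&=e_\beta(x),&&\beta\in A+\Theta,
\end{aligned}
\end{equation}
determine every component of $a$ for a suitable nominal survey. For $A=\Theta$ they reproduce, along every motion, the filters $\Lambda=\int\K\K^{\trp}dt$ and $\lambda=\int\K\phi\,dt$ of \cite{razak}.
\end{prop}
\begin{proof}
We have $\lambda_\alpha=\sum_ja^j\int e_\alpha\K^jdt$, and each integral is a known multiple of $\zeta_{\alpha+\theta_j}$. This gives the last claim. By Lemma \ref{lem:kernel}(a), generic points $q_1,\dots,q_p$ make both $[e_\alpha(q_i)]$ and $[\K^j(q_i)]$ invertible. Let the survey dwell at these points and move quickly between them. Then the matrix $[\int e_\alpha\K^jdt]$ is invertible, and it remains so for nearby surveys.
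\end{proof}

\subsection{A bound from the rational dimension}
We first compare the dimensions of the sets on which $J$ has successive ranks.

\begin{lemma}\label{lem:chow}
In Lemma \ref{lem:reduce}, suppose that $P(0)$ is good of dimension $\nu<p$. Then $J$ has maximal rank $p$, so that $m\ge d+p-\nu$. Moreover,
\[
 d\ge\sum_{i=1}^{p-\nu}\min(i,\rho+1).
\]
\end{lemma}
\begin{proof}
Let $r$ be the maximal rank. Let $G_j$ be the set of $\xi\in\Omega$ at which $P(\xi)$ is good of dimension $j$. It is open in the analytic set $\{\operatorname{rank}J\le j\}$, and $0\in G_\nu$. Put $d_j=\dim G_j$ and $\omega_j=\min(p-j,\rho+1)$. We claim that if $j<r$ and $G_j\ne\emptyset$, then
\begin{equation}\label{eq:step}
 G_{j+1}\ne\emptyset,\qquad d_{j+1}\ge d_j+\omega_j .
\end{equation}
The claim gives a point of $G_r$. There $P(\xi)$ contains $\ell$ and is transversal to $\C\ell$, so $r=p$. Summing \eqref{eq:step} then proves the lemma.

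\emph{Leaving $G_j$.} Let $Y$ be a smooth open piece of $G_j$ of dimension $d_j$. Since $j<r$, we have $d_j<d$. By (iii), some $X_x$ is not tangent to $Y$ at some point $\xi^*$. Choose a neighbourhood $\Omega^*$ of $\xi^*$ and a nonempty open set $U^*\subset U$, and shrink $Y$, so that:
\begin{itemize}
\item $Y=\Omega^*\cap\{\operatorname{rank}J\le j\}$;
\item $X_x$ is nowhere tangent to $Y$ for $x\in U^*$;
\item on $\Omega^*$, a fixed set of $j$ rows of $J$ spans a complement $R(\xi)$ of a fixed subspace $E$ of dimension $p-j$.
\end{itemize}
Let $\pi_\xi$ be the projection onto $E$ along $R(\xi)$.

Follow the integral curve $\xi(t)$ of $X_x$ from $\xi\in Y$, with $x\in U^*$. If $J(\xi)v=0$ and $\K(x)^{\trp}v=0$, then (ii) is a homogeneous linear equation for $Jv$, which therefore stays zero. Thus $P(\xi(t))\subset P(\xi)+\C\K(x)$. For small $t\ne0$ the curve is outside $Y$, so the rank exceeds $j$. Consequently
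\begin{equation}\label{eq:flow}
 P(\xi(t))=P(\xi)\oplus\C\K(x).
\end{equation}

\emph{The directions of the new row.} Consider the analytic set
\[
 I=\{(\xi,[u])\in\Omega^*\times\mathbb P(E):P(\xi)\subset R(\xi)+\C u\}.
\]
Let $\Sigma^\circ=I\setminus(Y\times\mathbb P(E))$, let $\Sigma$ be its closure, and put $\Sigma'=\Sigma\setminus\Sigma^\circ$. Letting $t\to0$ in \eqref{eq:flow} shows that $(\xi,[\pi_\xi\K(x)])\in\Sigma'$ for all $\xi\in Y$ and $x\in U^*$.

By Chow's theorem, the fibre of $\Sigma'$ over $\xi$ is a zero set of homogeneous polynomials $f$. Apply Lemma \ref{lem:kernel}(c) to each polynomial $u\mapsto f(\pi_\xi u)$. It gives
\begin{equation}\label{eq:torus}
 \bigl(\xi,[\pi_\xi(\K(x)\circ e^\tau)]\bigr)\in\Sigma'
\end{equation}
for all $\xi\in Y$ and $\tau\in\mathcal T$ for which the projected vector is nonzero.

\emph{Counting dimensions.} By Lemma \ref{lem:kernel}(b), choose $x\in U^*$ such that $P(\xi^*)+\C\K(x)$ is good and $P(\xi^*)$ is transversal to $\mathcal T_x$. Then $\pi_{\xi^*}\mathcal T_x$ has dimension $\omega_j$ and contains $\pi_{\xi^*}\K(x)\ne0$. As a function of $(\xi,\tau)\in Y\times\mathcal T$, the point \eqref{eq:torus} therefore has rank $d_j+\omega_j-1$ at $(\xi^*,0)$.

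By (F4), $\Sigma$ has a component of dimension at least $d_j+\omega_j$ through $(\xi^*,[\pi_{\xi^*}\K(x)])$. This component has regular points in $\Sigma^\circ$ arbitrarily near that point. At such points $P(\xi)=R(\xi)+\C u$ is good, since goodness is open. The projection of $\Sigma^\circ$ to $\Omega^*$ is injective. It thus maps a manifold of dimension at least $d_j+\omega_j$ injectively and holomorphically into $G_{j+1}$. This proves \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:freiman}
Let $N=1$. If a filter satisfying Assumption \ref{ass:filter} determines $\ell^{\trp}a$ for some $\ell\ne0$, then
\begin{equation}\label{eq:freiman}
 m\ge(\rho+2)p-\tfrac12\rho(\rho+1).
\end{equation}
When $\rho=p-1$, and hence for almost every choice of centres, the least $m$ over all filters and nominal surveys is $p(p+3)/2$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:reduce} and \ref{lem:chow} with $\nu=0$ give \eqref{eq:freiman}. For $\rho=p-1$ the right side is $p(p+3)/2$, which Proposition \ref{prop:upper} attains with $A=\Theta$.
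\end{proof}

\begin{remark}
The bound \eqref{eq:freiman} is attained for each $1\le\rho\le p-1$. Take a common width and collinear centres at $0,\alpha_1,\dots,(p-\rho)\alpha_1$ and $\alpha_2,\dots,\alpha_\rho$, with the $\alpha_i$ independent over $\mathbb Q$. Then $|C+C|=(\rho+1)p-\rho(\rho+1)/2$. For the particular filter \eqref{eq:bank} with $A=\Theta$, the bound reduces to Freiman's lemma.
\end{remark}

\subsection{A bound from the sumset}
For rational centres and a common width we have $\rho\le n$, and \eqref{eq:freiman} is only linear in $p$. The next argument needs no rational independence. It uses brackets to find many products $w(x)\K(x)^{\trp}v$ inside a function space of dimension at most $d$.

\begin{lemma}\label{lem:sumset}
Under the hypotheses of Lemma \ref{lem:chow}, let $k\ge1$ and $s=p-\nu-2k+2\ge1$. Let $B$ consist of the first $s$, or of the last $s$, elements of $\Theta$. Then $d\ge|A+B|$ for some set $A$ with $|A|=k$.
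\end{lemma}
\begin{proof}
\emph{Leading terms.} We work with real $\xi$. Let $\mathcal O$ be the ring of convergent real power series at $0$. It is Noetherian, so finitely many of the $X_x$ generate all of them as an $\mathcal O$-module. These are bracket generating, and we apply (F3) to them. Every $X_x$ then lowers weighted order by at most one. The parts $\hat X_x$ of degree $-1$ are bracket generating on $\R^d$. They depend analytically on $x$ and lie in a finite-dimensional space. So they remain bracket generating if $x$ is restricted to an open set meeting every $U_i$.

Let $\mathcal N\subset\mathcal O^p$ be the module generated by the rows of $J$. By (ii),
\[
 X_x\mathcal N\subset\mathcal N+\mathcal O\K(x).
\]
An \emph{initial form} is the lowest weighted homogeneous part of a nonzero element of $\mathcal N$. Let $\F=\R(\xi)$. By Lemma \ref{lem:chow}, $J$ has a nonzero $p\times p$ minor $\Delta$. Since $\Delta\mathcal O^p\subset\mathcal N$, the initial forms span $\F^p$.

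Choose successively an initial form $g_i$, of least degree $\delta_i$, outside $P_{i-1}=\operatorname{span}_\F(g_1,\dots,g_{i-1})$. By (i), $g_1,\dots,g_\nu$ are a constant basis of the row space of $D$, and $\delta_i\ge1$ for $i>\nu$. The constant vectors in a proper subspace of $\F^p$ form a proper subspace of $\R^p$. Thus $\K(x)$ avoids any given proper subspace of $\F^p$ for $x$ in an open dense set.

For $\K(x)\notin P_{p-1}$ we have
\begin{equation}\label{eq:flag}
 \hat X_xg_i\in P_{i-1}+\F\K(x).
\end{equation}
Indeed, let $g\in\mathcal N$ have initial form $g_i$, and write $X_xg=g'+f\K(x)$ with $g'\in\mathcal N$. The left side has order at least $\delta_i-1$. If $f$ had smaller order, the initial form of $g'$ would be a multiple of $\K(x)$ of degree less than $\delta_i$. This would put $\K(x)$ in $P_{i-1}$. So $f$ and $g'$ have order at least $\delta_i-1$, and the terms of that degree give \eqref{eq:flag}.

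\emph{General position.} For $i\ge\nu$, the space $P_i(\xi)$ is good at generic $\xi$. We prove this by induction, the case $i=\nu$ being a hypothesis. Suppose that $P_i$ is transversal over $\F$ to a test subspace $S$ and that $P_{i+1}$ is not. Then $P_i\oplus S$ is proper and contains $g_{i+1}$.

The $S$-component $g$ of $g_{i+1}$ is nonzero. By uniqueness of the decomposition it is homogeneous of degree $\delta_{i+1}>0$. By \eqref{eq:flag}, for a dense set of $x$,
\[
 \hat X_xg\in S\cap(P_i+\F\K(x))=\{0\}.
\]
Bracket generation now makes $g$ constant, a contradiction.

\emph{Triangular form.} Choose a nonempty open set $\Omega'\subset\R^d$, and an open set $U'$ meeting every $U_i$, with the following properties on $\Omega'\times U'$. Both $(g_1,\dots,g_p)$ and $(g_1,\dots,g_{p-1},\K(x))$ are bases, and $P_{\nu+k-1}(\xi)$ is good. Let $H$ be the matrix with rows $g_{\nu+1},\dots,g_{\nu+k}$. It maps $\ker D$ onto $\R^k$. By \eqref{eq:flag} and Cramer's rule,
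\begin{equation}\label{eq:conn}
 \nabla_x(Hv)=u_x\,\K(x)^{\trp}v\qquad(v\in\ker D),
\end{equation}
where $\nabla_x=\hat X_x-L_x$. Here $u_x\in\R^k$ and the strictly lower triangular matrix $L_x$ are analytic on $\Omega'\times U'$. Every iterated commutator of the $\nabla_x$ has the form $Y-L$, where $Y$ is the corresponding bracket and $L$ is strictly lower triangular.

We need the following fact. Let $\mathcal V\subset\R^k$ be a subbundle over a nonempty open subset of $\Omega'$. If it contains all $u_x$ and is preserved by all $\nabla_x$, $x\in U'$, then $\mathcal V=\R^k$. Indeed, by \eqref{eq:conn}, $(Y-L)(Hv)$ is a section of $\mathcal V$ for every linear combination $Y-L$ of iterated commutators. At a given $\xi$, choose the combination so that $Y(\xi)$ equals the generator of the weighted dilations. By Euler's identity, $\mathcal V(\xi)$ contains
\[
 \bigl(\operatorname{diag}(\delta_{\nu+1},\dots,\delta_{\nu+k})-L(\xi)\bigr)H(\xi)\ker D=\R^k .
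\]

\emph{Choice of $k-1$ positions.} Given $q_1,\dots,q_t\in U'$ and $I=\{i_1<\dots<i_r\}\subset\{1,\dots,t\}$, put $\nabla_I=\nabla_{q_{i_r}}\cdots\nabla_{q_{i_1}}$. The empty set gives the identity. Let $\mathcal V_t(\xi)$ be the span of all $\nabla_Iu_x(\xi)$, and put
\[
 P^t(\xi)=P_{\nu+k-1}(\xi)+\operatorname{span}\{\K(q_1),\dots,\K(q_t)\}.
\]
For $t\le k-1$ we can choose the points, and shrink $\Omega'$, so that $\mathcal V_t$ has constant rank at least $t+1$ and $P^t$ is good of dimension $\nu+k-1+t$.

For $t=0$, the fact above excludes $\mathcal V_0=0$. If $\mathcal V_t\ne\R^k$, the same fact gives $q,I,x,\xi$ with $\nabla_q\nabla_Iu_x(\xi)\notin\mathcal V_t(\xi)$. This is an open condition on $q$. By Lemma \ref{lem:kernel}(b), we may take such a $q=q_{t+1}$ with $P^{t+1}(\xi)$ good of the required dimension. If $\mathcal V_t=\R^k$, only this last condition is imposed. We then pass to an open set near $\xi$ on which the rank is constant.

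\emph{The products.} Fix $\xi$ in the final set $\Omega'$, and let $V$ be the annihilator of $P^{k-1}(\xi)$. Then $\dim V=s$ and $V\subset\ker D$. For $v\in V$, \eqref{eq:conn} gives $\nabla_{q_i}(Hv)\equiv0$. Hence the commutator
\[
 [\nabla_{q_{i_r}},\cdots[\nabla_{q_{i_1}},\nabla_x]\cdots]=Y_{I,x}-L_{I,x}
\]
sends $Hv$ to $(\nabla_Iu_x)\K(x)^{\trp}v$. The first $k-1$ entries of $H(\xi)v$ vanish, so $L_{I,x}(\xi)H(\xi)v=0$. Therefore
\[
 (\nabla_Iu_x)(\xi)\,\K(x)^{\trp}v=\sum_{j=1}^dY^j_{I,x}(\xi)\,\partial_jH(\xi)v .
\]
Regard both sides as functions of $(I,x)$. The $k$ components of $\nabla_Iu_x(\xi)$ are linearly independent, because $\mathcal V_{k-1}(\xi)=\R^k$. Their products with all $\K^{\trp}v$, $v\in V$, lie in the span of the $d$ functions $Y^j_{I,x}(\xi)$. Lemma \ref{lem:product} completes the proof.
\end{proof}

Let $\mu$ be the largest number of ways in which a nonzero vector can be written as $\theta_i-\theta_j$.

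\begin{corr}\label{cor:numbers}
Under the hypotheses of Lemma \ref{lem:chow}, we have $d\ge(p-\nu)^2/(2\mu+8)$. If $\nu\le p/8$, then also $d\ge\frac15p^{3/4}|\Theta+\Theta|^{1/4}$.
\end{corr}
\begin{proof}
Take $k=\lceil(p-\nu)/(\mu+4)\rceil$ in Lemma \ref{lem:sumset}. Two distinct translates of $B$ share at most $\mu$ points, so
\begin{align*}
 d&\ge ks-\tfrac12\mu k(k-1)\\
 &=k\bigl(p-\nu-\tfrac12(\mu+4)(k-1)\bigr)\ge\tfrac12k(p-\nu).
\end{align*}
This is the first bound.

For the second, take $k=\lceil p/16\rceil$, so that $d\ge s\ge3p/4$. Let $B_1$ and $B_2$ be the first and the last $s$ elements of $\Theta$. They cover $\Theta$, and $B_0=B_1\cap B_2$ has at least $p/2$ elements. By Lemma \ref{lem:sumset} and (F5),
\[
 |B_i\pm B_i|\le16d^2/p,\qquad |B_1+B_2|\le512d^4/p^3 .
\]
Thus $|\Theta+\Theta|\le32d^2/p+512d^4/p^3\le625d^4/p^3$.
\end{proof}

\begin{theorem}\label{thm:sumset}
Let $N=1$ and $\ell\ne0$. Let $m^*$ be the least dimension of a filter that satisfies Assumption \ref{ass:filter} and determines $\ell^{\trp}a$ for some nominal survey. Then
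\[
 \max\Bigl\{\frac{p^{3/4}|\Theta+\Theta|^{1/4}}5,\frac{p^2}{2\mu+8}\Bigr\}\le m^*\le p+|\Theta+\Theta| .
\]
The same bounds hold for determining all of $a$. In particular, along any sequence of Gaussian kernel families, $m^*=O(p)$ if and only if $|\Theta+\Theta|=O(p)$.
\end{theorem}
\begin{proof}
Combine Lemma \ref{lem:reduce}, Corollary \ref{cor:numbers} with $\nu=0$, and Proposition \ref{prop:upper}.
\end{proof}

\subsection{Banks of integrators}
A filter is a \emph{bank of integrators} if its right side does not depend on $z$. The pair $(\Lambda,\lambda)$ of \cite{razak} is an example. In this class the minimum can be found for every arrangement of centres.

\begin{theorem}\label{thm:bank}
Let $N=1$ and $\ell\ne0$. The least size of an analytic bank of integrators that determines $\ell^{\trp}a$ for some nominal survey is
\[
 p+\min\{|A+\Theta|:A\subset\R^{n+1},\ |A|=p\}.
\]
The same size is optimal for determining all of $a$.
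\end{theorem}
\begin{proof}
Proposition \ref{prop:upper} gives the upper bound. For a bank of integrators, the orbits in Lemma \ref{lem:reduce} are open pieces of affine subspaces. So $h$ and $J$ are linear in $\xi$. By \eqref{eq:sens}, $M_x=0$, and $X_x$ and $w_x$ do not depend on $\xi$. Property (ii) becomes
\[
 J(X_x)=w_x\K(x)^{\trp}.
\]
The vectors $X_x$ span $\R^d$, and $J$ attains rank $p$ by Lemma \ref{lem:chow}. Hence some $p$ components of $w_x$ are linearly independent functions of $x$. Their products with the $\K^j$ lie in the span of the $d$ components of $X_x$. Lemma \ref{lem:product} with $V=\R^p$ gives $d\ge|A+\Theta|$ for some $A$ with $|A|=p$. Finally $m\ge d+p$.
\end{proof}

\section{Mobile Sensor Network}\label{sec:network}
We now let $m$ be the total number of states in the network. Equation \eqref{eq:filter} allows every sensor to use all of $z$, so the bounds hold for every communication graph. Call the final positions \emph{generic} if $\K(b_1),\dots,\K(b_N)$ span a good subspace of dimension $N$. For $N<p$, such positions exist by Lemma \ref{lem:kernel}(b). By analyticity they form an open dense set, which depends on the kernels and $\ell$ but not on the filter.

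\begin{theorem}\label{thm:network}
Let $1\le N<p$ and $\ell\ne0$, and let the final positions be generic. If a filter satisfying Assumption \ref{ass:filter} determines $\ell^{\trp}a$ with the final readings, then
\[
 m\ge p-N+\max\Bigl\{\sum_{i=1}^{p-N}\min(i,\rho+1),\frac{(p-N)^2}{2\mu+8}\Bigr\}.
\]
For $\rho=p-1$ this gives
\begin{equation}\label{eq:network}
 m\ge\tfrac12(p-N)(p-N+3).
\end{equation}
If $N\le p/8$, then also $m\ge\frac15p^{3/4}|\Theta+\Theta|^{1/4}$.
\end{theorem}
\begin{proof}
Apply case (B) of Lemma \ref{lem:reduce}. Then use Lemma \ref{lem:chow} and Corollary \ref{cor:numbers} with $\nu=N$.
\end{proof}

The final readings are included so that the result covers adaptive laws that converge only asymptotically.

\begin{corr}\label{cor:adaptive}
Let $1\le N<p$ and $\ell\ne0$. Suppose that an estimator satisfies Assumption \ref{ass:filter} during the survey. Afterwards the sensors rest at generic final positions, and the estimator follows a deterministic time-invariant law, possibly a different one. Suppose that some output converges to $\ell^{\trp}a$ for every $a\in\mathcal A$ and every survey in a neighbourhood of the nominal one in $\mathcal M$. Then the bounds of Theorem \ref{thm:network} hold.
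\end{corr}
\begin{proof}
After time $T$ the inputs are constant. The limit of the output is therefore a function of $z(T)$ and the final readings.
\end{proof}

\begin{remark}
With equal shares of parameters, S2 has $p^2/(2N)+5p/2$ states in total, and S3 has $(N-1)p$ more. For fixed $N\ge2$ and large $p$, both counts are below \eqref{eq:network}. For almost every choice of centres, no analytic redesign of the same size can then be exact, in the sense of Corollary \ref{cor:adaptive}, for even one parameter. Without communication the corollary applies to each sensor separately, and each needs at least $(p-1)(p+2)/2$ states. These statements rule out zero error. They do not bound the size of the error from below.
\end{remark}

\section{Examples}\label{sec:examples}
The simulations in \cite{razak} use a common width and three planar sets of centres. Each set has $\rho=2$, so Theorem \ref{thm:freiman} gives $m\ge4p-3$.

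The first set consists of the eight points of Table I of \cite{razak}. Their $28$ differences are distinct up to sign, so $\mu=1$. Any $p$ translates of such a set cover at least $p+(p-1)+\dots+1$ points. By Theorem \ref{thm:bank}, the $44$ integrators used in \cite{razak} form a smallest bank.

The other two sets are $s\times s$ grids, for which $|C+C|=(2s-1)^2$. No other choice of $A$ does better. By splitting $A$ into cosets of the grid lattice and moving the pieces far apart, we may assume that $A\subset\mathbb Z^2$ and $C=\{0,\dots,s-1\}^2$. The Brunn--Minkowski inequality then gives
\[
 |A+C|=\operatorname{area}\bigl((A+[0,1]^2)+[0,s-1]^2\bigr)\ge(2s-1)^2 .
\]
The resulting counts for one sensor are as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
Centres & Filter of \cite{razak} & Best bank & Bound \eqref{eq:freiman}\\
\midrule
Eight points & $44$ & $44$ & $29$\\
$10\times10$ grid & $5150$ & $461$ & $397$\\
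$14\times14$ grid & $19502$ & $925$ & $781$\\
\bottomrule
\end{tabular}
\end{center}

On the grids, the smaller bank leaves the estimates of S1 unchanged. The saving depends on exact grid structure. For almost every perturbation of the $10\times10$ grid, however small, Theorem \ref{thm:freiman} raises the minimum over all analytic filters to $5150$. Rational centres can also require quadratic memory. For a common width and $c_j=(j/p,j^2/p^2)$ we have $\mu\le1$, and Theorem \ref{thm:sumset} gives $m^*\ge p^2/10$.

\section{Conclusion}\label{sec:conclusion}
We bounded the memory of analytic filters that identify a Gaussian field exactly from a finite survey and tolerate small changes of that survey. For one sensor, the filter of \cite{razak} has the least possible dimension for almost all centres. It can be replaced by a filter of linear size exactly when the sumset of the kernel exponents has linear size. Two questions remain open: whether the formula of Theorem \ref{thm:bank} is the minimum over all analytic filters, and whether the lower bounds hold for filters that are only smooth.

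\end{document}
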